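# When Does Mutual Learning Help? Sharp Generalization Error for Arbitrary Cohorts of Linear Students

Claude

*Autonomous unpublished manuscript*

## Abstract

Multimodal predictors are often trained as a cohort of models that are penalized for disagreeing. The main theorem of Liang, Qu and Shahbaba studies this practice for two linear students on Gaussian data. At penalty zero, it shows that one component of the generalization error has a negative slope of order $1/n$. The slope of another component is bounded only by $O_p(n^{-1/2})$, so the net effect is left open.

We compute the net slope for any fixed number of students, arbitrary directed weights, arbitrary correlations, and dimensions up to a constant fraction of $n$. Each peer contributes through one explicit coefficient, which can have either sign even in the original one-dimensional model. We then give a formula for the error of every student and every ensemble at every fixed penalty, with a remainder of order $1/n$. In closed-form examples, mutual learning removes the entire excess error of some cohorts, and harms every student at every penalty in others.

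## 1 Introduction

When several kinds of measurement are available for each subject, it is natural to fit several models and let them inform one another. Deep mutual learning [2] does this by penalizing differences between their outputs. Meta Fusion [1] applies the idea to a cohort of students built from different combinations of modalities. Each student learns from selected peers, and the trained students are combined into an ensemble.

### 1.1 Key questions: does sharing help, and by how much

**Does sharing help?** Theorem 1 of [1] considers two least squares students of fixed dimension in a Gaussian factor model with orthogonal loadings. It splits a student's excess error into a squared bias $B^2$, an aleatoric variance $V_a$ and an epistemic variance $V_e$. At penalty $\rho=0$ it proves

$$\frac{dB^2}{d\rho}=0,\qquad \frac{dV_a}{d\rho}=\Xi+O_p(n^{-3/2}),\qquad \frac{dV_e}{d\rho}=O_p(n^{-1/2}),$$

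where $\Xi<0$ is of order $1/n$. This is read in [1] as a reduction of the total error. However, the last bound is much larger than $\Xi$, so the sign of the sum does not follow.

**By how much?** A slope at zero does not give the best penalty or the attainable gain. The algorithm also uses many students, overlapping features and one-way links, none of which that theorem covers.

### 1.2 Main contribution

We answer both questions for linear students on jointly Gaussian data.

First, Theorem 1 gives the slope of the total error. In the setting of [1], it replaces the bound $O_p(n^{-1/2})$ by an explicit term of order $1/n$ and a remainder $O_p(n^{-3/2})$. This term can outweigh $\Xi$. The estimates of [1] are therefore consistent with ours, but the total error need not decrease under its assumptions.

Second, Theorem 2 gives the error itself at every fixed penalty, up to $O(1/n)$. It allows directed weights, shared features, and ridge-regularized students with more features than samples. It also yields an estimate of the error that needs no holdout set.

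Third, we quantify the gain. For a nondegenerate pair of fixed dimension, the best penalty gains at most order $n^{-2}$ (Corollary 1). In proportional dimension, both gains and losses can be of constant order (Corollary 3).

### 1.3 Organization

Section 2 discusses earlier work, and Section 3 describes the training procedure. Section 4 states the general results, which Section 5 evaluates in two families of models. Section 6 discusses limitations. Appendix A1 contains all proofs.

## 2 Related work

### 2.1 Agreement penalties

Squared disagreement penalties appear in co-regularization [3], collaborative regression [4] and cooperative learning [5]. The analysis in [5] concerns the slope at zero for two scalar views and a different objective. Kakade and Foster [6] show that directions correlated across views can reduce sample complexity. Corollary 3(b) exhibits a sharp threshold for a related effect.

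### 2.2 Distillation and ensembles

One-way distillation has been analyzed precisely in linear models [7–9]. Closest to our first question, Jo and Um [10] give an exact quadratic gain identity for a fixed teacher, and show that teacher accuracy does not decide whether distillation helps. Their noise covariance term corresponds to the first term of our coefficient $\kappa_{IJ}$. Our peers are fitted to the same labels as the student and may respond to it. Fitting on shared labels changes the coefficient, and with feedback the error is no longer quadratic in the mixing weight.

Closest to our second question, Loureiro et al. [11] derive proportional limits for several learners on correlated Gaussian features, including learners that jointly minimize one convex objective. They allow more general losses than we do. For symmetric weights, fixed-point equations like ours are to be expected from their work. Theorem 2 also covers directed cohorts, which in general minimize no common objective. It holds at finite $n$, with a rate that is uniform over covariance structures.

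Our tools have established sources. Combining Gaussian integration by parts with the Poincaré inequality is standard in random matrix theory [12]. The use of second-order Stein identities follows [13, 14], and our error estimate is an analogue of those in [14, 15]. Positivity methods for matrix fixed-point equations go back at least to [16].

## 3 Methodology

Let $\mathcal P$ be a cohort of $K$ students. Student $I$ sees the labels $Y\in\mathbb R^n$ and a representation $V_I\in\mathbb R^{n\times p_I}$. Given $\rho\ge0$ and weights $d_{I,J}\ge0$ with $d_{I,I}=0$, its loss is

$$\mathcal L_I=\frac1n\|Y-V_I\theta_I\|^2+\frac\rho n\sum_{J}d_{I,J}\|V_I\theta_I-V_J\theta_J\|^2+\theta_I^\top\Lambda_I\theta_I ,\tag{1}$$

where $\Lambda_I\succeq0$ is an optional ridge penalty. The trained cohort is an *equilibrium*: each $\hat\theta_I$ minimizes $\mathcal L_I$ with the other students held fixed. The theory in [1] is the case $K=2$, $d_{I,J}=d_{J,I}=1$ and $\Lambda_I=\Lambda_J=0$.

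For an independent test point with label $y$ and features $v_I$, define the $K\times K$ matrix

$$\hat{\mathcal E}_{IJ}=\mathbb E\{(y-v_I^\top\hat\theta_I)(y-v_J^\top\hat\theta_J)\mid\text{training data}\}.$$

An ensemble with convex weights $w$ has test error $w^\top\hat{\mathcal E}w$. The generalization error of [1] is $\mathrm{MSE}_I(V_I;\rho)=\mathbb E(\hat{\mathcal E}_{II}\mid V_I)$. We write $R_I(\rho)=\mathbb E\hat{\mathcal E}_{II}$ for its mean.

## 4 Theoretical properties

### 4.1 Notations

The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. We write $\mathrm{Id}$ for the identity, $\mathbf 1$ for the all-ones vector, $\operatorname{Sym}A=(A+A^\top)/2$ and $x_+=\max(x,0)$. Put $P=\sum_Ip_I$ and $\gamma_I=p_I/n$.

Constants depend only on the number $\delta$ in Assumption 2. We write $X=O_L(a_n)$ if, for every $s\ge1$, $(\mathbb E\|X\|^s)^{1/s}\le C_sa_n$ for all $n\ge n_s$, where $C_s$ and $n_s$ depend only on $s$ and $\delta$. This implies $X=O_p(a_n)$.

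### 4.2 Main theories

**Assumption 1.** The samples are independent copies of a centered Gaussian vector $(y,(v_I)_{I\in\mathcal P})$ with $\operatorname{Var}(y)=1$ and $\operatorname{Cov}(v_I)=\mathrm{Id}$.

The normalizations amount to scaling $y$ and whitening each student's features, with $\Lambda_I$ transformed accordingly. The cross-covariances $\Sigma_{IJ}=\mathbb E v_Iv_J^\top$ are unrestricted, so students may share features. In particular, the assumption covers the factor model of [1]. Before whitening, that model is $y=v^\top\theta$ and $v_I=T_I^\top v+\sigma_I\epsilon_I$, with independent standard Gaussian vectors $v$ and $\epsilon_I$. We do not need the columns of $T_I$ to be orthogonal.

**Assumption 2.** For some $\delta\in(0,1/2]$, we have $K\le1/\delta$ and $\max_I\sum_Jd_{I,J}\le1/\delta$. Each student satisfies either (a) $p_I\le(1-\delta)n$, or (b) $p_I\le n/\delta$ and $\Lambda_I\succeq\delta\,\mathrm{Id}$.

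Let $L=\operatorname{diag}(\sum_Jd_{I,J})-(d_{I,J})$ be the Laplacian of the weights, and set

$$\pi=(\mathrm{Id}+\rho L)^{-\top}\mathbf 1,\qquad M=\operatorname{diag}(\pi)(\mathrm{Id}+\rho L),\qquad \Lambda=\operatorname{diag}(\pi_I\Lambda_I).$$

For symmetric weights, $\pi=\mathbf 1$. In general, this rescaling supplies the positivity that a common loss would otherwise provide.

**Proposition 1.** *Under Assumptions 1 and 2, for every $\rho\ge0$ we have $\pi>0$ and $\operatorname{Sym}M\succeq\frac12\mathrm{Id}$. Almost surely there is a unique equilibrium,*

$$\hat\theta=\hat G\,(\pi_IV_I^\top Y/n)_{I},\qquad \hat G=\{(M_{IJ}V_I^\top V_J/n)_{I,J}+\Lambda\}^{-1}.$$

*Simultaneous gradient descent on the losses (1), with a small enough step, converges to it.*

We begin with the slope at zero. Let $\mathcal F$ be generated by all the matrices $V_J$, and let $\bar\sigma^2=\operatorname{Var}(y\mid v_J,\,J\in\mathcal P)$. Define the oracle coefficient $\theta_I^*=\mathbb E v_Iy$ and the oracle residual $\varepsilon_I=y-v_I^\top\theta_I^*$. By the law of total variance, $\mathrm{MSE}_I=\mathbb E\varepsilon_I^2+B^2+V_a+V_e$, where

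$$B^2=\|\mathbb E(\hat\theta_I\mid V_I)-\theta_I^*\|^2,\quad V_a=\mathbb E\{\operatorname{tr}\operatorname{Cov}(\hat\theta_I\mid\mathcal F)\mid V_I\},\quad V_e=\operatorname{tr}\operatorname{Cov}\{\mathbb E(\hat\theta_I\mid\mathcal F)\mid V_I\}.$$

These are the components of [1] in whitened coordinates. For each pair of students, put

$$c_{IJ}=\mathbb E\varepsilon_I\varepsilon_J,\qquad b_{IJ}=\mathbb E v_I\varepsilon_J,\qquad m_{IJ}=p_I-\|\Sigma_{IJ}\|_F^2\ge0,\qquad\omega_{IJ}=\|\Sigma_{IJ}\|_F^2/n,$$

$$\kappa_{IJ}=m_{IJ}c_{IJ}-b_{IJ}^\top\Sigma_{IJ}b_{JI},\qquad \lambda_{IJ}=\frac{1-\gamma_J}{(1-\gamma_I)(1-\omega_{IJ})^2}.$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold with $\Lambda=0$. The right derivatives at $\rho=0$ satisfy*

$$\frac{d}{d\rho}\mathrm{MSE}_I(V_I;\rho)=-\frac2n\sum_Jd_{I,J}\lambda_{IJ}\kappa_{IJ}+O_L(p_In^{-3/2}).$$

*Moreover, $dB^2/d\rho=0$, and*

$$\frac{dV_a}{d\rho}=-\frac2n\sum_Jd_{I,J}\lambda_{IJ}m_{IJ}\bar\sigma^2+O_L(p_In^{-3/2}),$$

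$$\frac{dV_e}{d\rho}=\frac2n\sum_Jd_{I,J}\lambda_{IJ}(m_{IJ}\bar\sigma^2-\kappa_{IJ})+O_L(p_In^{-3/2}).$$

In the setting of [1], $\lambda_{IJ}=1+O(1/n)$ and $\Xi=-2m_{IJ}\bar\sigma^2/n$, so we recover its aleatoric slope. The epistemic slope cancels $\Xi$ to leading order and leaves $-2\kappa_{IJ}/n$.

In every dimension regime $\lambda_{IJ}>0$. Thus, to leading order, peer $J$ helps student $I$ when $\kappa_{IJ}>0$ and harms it when $\kappa_{IJ}<0$. The second term of $\kappa_{IJ}$ is at most one in absolute value. When $m_{IJ}|c_{IJ}|>1$, the condition for help is therefore that **the two oracle residuals are positively correlated**.

For two students of low dimension, the slope also determines the optimum over all penalties.

**Corollary 1.** *In Theorem 1, let $\mathcal P=\{I,J\}$, $d_{I,J}=d_{J,I}=1$ and $p_I+p_J=o(n)$. Suppose $\|b_{IJ}+t\Sigma_{IJ}b_{JI}\|\ge\delta$ for all $t\in[0,1]$. Then*

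$$R_I(0)-\inf_{\rho\ge0}R_I(\rho)=\frac{(\kappa_{IJ})_+^2}{n^2\|b_{IJ}\|^2}+o(p_I^2/n^2).$$

*The penalty $\rho=(\kappa_{IJ})_+/(n\|b_{IJ}\|^2)$ attains this gain up to the same remainder. If $\kappa_{IJ}\le-\delta p_I$, then for all large $n$ we have $R_I(\rho)>R_I(0)$ for every $\rho>0$.*

We now turn to a general penalty. For a $K\times K$ matrix $A$ and a $P\times P$ block matrix $G$, define

$$\Phi(A)=(A_{IJ}\Sigma_{IJ})_{I,J}\in\mathbb R^{P\times P},\qquad\Gamma(G)=\big(\tfrac1n\operatorname{tr}(G_{IJ}\Sigma_{JI})\big)_{I,J}\in\mathbb R^{K\times K}.$$

Sampling replaces $M$ by an effective $K\times K$ coupling matrix $N$, which solves

$$N^{-1}=M^{-1}+\Gamma(G),\qquad G=\{\Phi(N)+\Lambda\}^{-1}.\tag{2}$$

Let $\bar\theta=G\,((N\mathbf 1)_I\theta_I^*)_I$ and $\mathcal B_{IJ}=\mathbb E(y-v_I^\top\bar\theta_I)(y-v_J^\top\bar\theta_J)$. The deterministic error matrix $\mathcal E$ solves the linear equation

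$$\mathcal E=\mathcal B+\mathcal T(\mathcal E),\qquad\mathcal T(A)=\Gamma\big(G\,\Phi(NAN^\top)\,G^\top\big).\tag{3}$$

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $0\le\rho\le1/\delta$. Equation (2) has exactly one solution with $\operatorname{Sym}N\succ0$, and (3) has exactly one symmetric solution. For large $n$,*

$$\mathbb E\hat{\mathcal E}=\mathcal E+O(1/n),\qquad\hat{\mathcal E}=\mathcal E+O_L(n^{-1/2}).$$

*Moreover, let $\hat R_{IJ}=(Y-V_I\hat\theta_I)^\top(Y-V_J\hat\theta_J)/n$ and $\hat D_{IJ}=\operatorname{tr}(V_I\hat G_{IJ}V_J^\top)/n^2$. Then*

$$(\mathrm{Id}-\hat DM)^{-1}\hat R\,(\mathrm{Id}-\hat DM)^{-\top}=\hat{\mathcal E}+O_p(n^{-1/2}).\tag{4}$$

The order $1/n$ of the remainder is attained. At $\rho=0$ and $\Lambda=0$, the formula gives $\mathcal E_{II}=c_{II}\,n/(n-p_I)$. The exact least squares risk is $c_{II}(n-1)/(n-p_I-1)$, which differs from this by order $c_{II}/n$ when $p_I\asymp n$.

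The left side of (4) is unchanged by whitening, so it can be computed from the training data. The $n^{-1/2}$ bounds hold simultaneously over any fixed finite set of penalties and weight matrices. They therefore remain valid after the screening step of [1], which selects one of at most $2^K$ weight matrices, and after any choice of convex ensemble weights.

## 5 Synthetic settings in closed form

### 5.1 One latent factor

**Corollary 2.** *Take the two-student model of [1] with one latent factor, $p_I=p_J=1$, $\theta=1$ and fixed nonzero loadings. Put $r_I=T_I/(T_I^2+\sigma_I^2)^{1/2}$. Then, at $\rho=0$,*

$$\frac d{d\rho}\mathrm{MSE}_I(V_I;\rho)=\frac2n(1-r_I^2)(1-r_J^2)(2r_I^2r_J^2-1)+O_L(n^{-3/2}).$$

*If $r_I^2r_J^2>1/2$, then for all large $n$ every $\rho>0$ increases both $R_I$ and $R_J$.*

For example, $T_I=T_J=2$ and $\sigma_I=\sigma_J=1$ satisfy all assumptions of [1]. The leading aleatoric slope is $-50/(625n)$, while the leading epistemic slope is $+64/(625n)$. In this model the harmful peers are the most accurate ones, so screening by accuracy does not prevent negative transfer.

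### 5.2 Exchangeable students in high dimension

Fix $K\ge2$ and put $k=K-1$. Let $d_{I,J}=1/k$ for $I\ne J$, let $\Lambda=0$, and let all students have the same dimension, with $p_I/n\to\gamma\in(0,1)$. Each student has one informative feature:

$$\theta_I^*=re_1,\qquad\Sigma_{IJ}=q\,e_1e_1^\top\quad(I\ne J),$$

where $r^2<1$ and $q\in[0,1]$ are fixed. Parametrize the penalty by the increasing bijection

$$\rho=\frac{\tau}{(1-\tau)(1-\gamma-\gamma\tau/k)},\qquad0\le\tau<\tau_{\max}=\min\{1,\,k(1-\gamma)/\gamma\}.\tag{5}$$

**Corollary 3.** *Let $\vartheta=r(1-\tau)/(1-\tau q)$ and $B_\tau=1-2r\vartheta+q\vartheta^2$. For every fixed $\rho\ge0$,*

$$\lim_{n\to\infty}R_I(\rho)=B_\tau+\frac{(1-q)\vartheta^2+\gamma(1-\tau)^2B_\tau}{1-\gamma-\gamma\tau^2/k}.\tag{6}$$

*For the simple average of the cohort, the same formula holds with the fraction divided by $K$. Furthermore:*

*(a) Let $c=1-2r^2+qr^2$, the covariance of two oracle residuals. If $c>0$, all small positive penalties lower (6). If $c\le0$ and $\gamma\le1/4$, every positive penalty raises it.*

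*(b) If $q=1$, the excess of (6) over the oracle error $1-r^2$ converges, as $\rho\to\infty$, to*

$$(1-r^2)\,\frac{\{1-K(1-\gamma)\}_+}{1-\gamma}.$$

In (b), independent training has excess error $(1-r^2)\gamma/(1-\gamma)$. Strong coupling removes all of it exactly when $\gamma\le1-1/K$.

The harmful case of (a) occurs under the assumptions of [1]. Let $z_1,z_2$ be latent factors and $y=z_1$. Give two students the first features $3z_1+2z_2$ and $3z_1-2z_2$, let each remaining feature load on its own irrelevant factor, and add unit noise throughout. Then $r^2=9/14$, $q=5/14$ and $c=-11/196$. For $\gamma\le1/4$, every fixed positive penalty raises the limiting error of both students.

## 6 Discussion

The value of a peer depends on how its errors relate to those of the student, and the size of the effect depends on the dimension. This suggests comparing divergence weights through the estimate (4), in addition to ranking students by individual accuracy.

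Our results concern linear students, squared loss, Gaussian data and fixed feature extractors. Theorem 1 does not decide the sign when its leading term is $O(p_In^{-3/2})$. The constants in Theorem 2 depend on upper bounds for $K$ and $\rho$. Growing cohorts, learned representations and classification losses remain open.

## A1 Proofs

### A1.1 Notations

Write $V_I=ZU_I$ and $Y=Zu$. Here $Z\in\mathbb R^{n\times\ell}$ has independent standard normal entries, $\ell\le P+1$, $U_I^\top U_J=\Sigma_{IJ}$ and $\|u\|=1$. Gradients are taken with respect to $Z$, and $\partial_{ia}=\partial/\partial Z_{ia}$. For students satisfying Assumption 2(a), let $V_I^+=(V_I^\top V_I)^{-1}V_I^\top$ and $Q_I=\mathrm{Id}-V_IV_I^+$. The norms of $\Sigma_{IJ}$, $b_{IJ}$ and $c_{IJ}$ are at most one.

By Hölder's and Jensen's inequalities, $O_L$ bounds multiply and are preserved by conditional expectation. We use three standard facts.

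**(F1)** Let $X$ be an $n\times p$ standard Gaussian matrix with $p=O(n)$. Then $X^\top X/n=\mathrm{Id}+O_L(\sqrt{p/n})$ [17]. If $p\le(1-\delta)n$ and $S=(X^\top X)^{-1}$, then $nS=O_L(1)$, by integrating the tail bound in [18, Proposition 10.4]. For $n>p+3$ we also have [19]

$$\mathbb ES=\frac{\mathrm{Id}}{n-p-1},\qquad\mathbb ES^2=\frac{(n-1)\,\mathrm{Id}}{(n-p)(n-p-1)(n-p-3)}.$$

**(F2)** For a scalar function $f(Z)$ and $s\ge1$, we have $\mathbb E|f-\mathbb Ef|^s\le C_s\mathbb E\|\nabla f\|_F^s$ [20].

**(F3)** Let $f,g$ be vector fields of a standard Gaussian vector $z$, and put $\mathfrak d f=\sum_j(z_jf_j-\partial_jf_j)$. Then $\mathbb E\,\mathfrak df=0$, which is Stein's identity. Also [21, Section 1.3],

$$\mathbb E(\mathfrak df\,\mathfrak dg)=\mathbb Ef^\top g+\mathbb E\sum_{j,j'}\partial_{j'}f_j\,\partial_jg_{j'}.$$

Facts (F2) and (F3) hold in the corresponding Gaussian Sobolev spaces. The functions used below are smooth except where some $V_I$ of type (a) loses rank. That set is algebraic of codimension at least two, so almost every line in a given direction avoids it. By (F1), the functions and their gradients have moments of any fixed order for large $n$. Hence they belong to those spaces.

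### A1.2 Additional Technical Results

**Lemma A1.** *We have $\sum_I\pi_I=K$, $\pi_I\ge(1+\rho\sum_Jd_{I,J})^{-1}$ and $\operatorname{Sym}M\succeq\frac12\mathrm{Id}$.*

*Proof.* The matrix $\mathrm{Id}+\rho L$ has nonpositive off-diagonal entries and unit row sums. It is therefore strictly diagonally dominant, and its inverse is entrywise nonnegative with unit row sums. Thus $\pi\ge0$ and $\sum_I\pi_I=K$. Coordinate $I$ of $(\mathrm{Id}+\rho L)^\top\pi=\mathbf 1$ gives the lower bound on $\pi_I$.

The matrix $M$ has row sums $\pi_I$ and column sums one. So $\operatorname{Sym}M$ has nonpositive off-diagonal entries and row sums at least $1/2$. Gershgorin's theorem completes the proof. ∎

**Lemma A2.** *Let $\Lambda=0$. For any label vector $Y$ and any $\rho\ge0$, an equilibrium satisfies $\|V_I\hat\theta_I\|\le\|Y\|$ and*

$$\Big\|\hat\theta_I-V_I^+Y+\rho\sum_Jd_{I,J}V_I^+Q_JY\Big\|\le C\rho^2\|V_I^+\|\,\|Y\|.$$

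*Proof.* With $f_I=V_I\hat\theta_I$, stationarity reads

$$\hat\theta_I=V_I^+Y-\rho\sum_Jd_{I,J}V_I^+(f_I-f_J).\tag{A1}$$

Hence $(1+\rho\sum_Jd_{I,J})\|f_I\|\le\|Y\|+\rho\sum_Jd_{I,J}\|f_J\|$. Choosing $I$ to maximize $\|f_I\|$ proves the first claim.

Equation (A1) now gives $\|f_J-V_JV_J^+Y\|\le2\rho\|Y\|/\delta$ for every $J$. Substitute this back into (A1), and use $V_I^+(V_IV_I^+-V_JV_J^+)=V_I^+Q_J$. ∎

**Lemma A3.** *Under the conditions of Theorem 1, with $S=(V_I^\top V_I)^{-1}$,*

$$\operatorname{tr}(S^2V_I^\top Q_JV_I)=\lambda_{IJ}m_{IJ}/n+O_L(p_In^{-3/2}).$$

*Proof.* Abbreviate $X=V_I$, $Q=Q_J$ and $\omega=\omega_{IJ}$. Write $X=V_J\Sigma_{JI}+\tilde X$. The matrix $\tilde X$ is independent of $V_J$, and its rows have covariance $\Omega=\mathrm{Id}-\Sigma_{IJ}\Sigma_{JI}$, with $\operatorname{tr}\Omega=m_{IJ}=n(\gamma_I-\omega)$. For $j=1,2$, put

$$t_j=\operatorname{tr}(S^jX^\top QX)=\operatorname{tr}(\tilde X^\top QXS^j),\qquad s_j=\operatorname{tr}(\Omega S^j).$$

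Each of $t_1/n$, $t_2$, $s_1$ and $ns_2$ is $1/n$ times the trace of a $p_I\times p_I$ product. Its factors are among $X/\sqrt n$, $X^\top/\sqrt n$, $nS$, $Q$ and $\Omega$. We have

$$dS=-S(dX^\top X+X^\top dX)S,\qquad dQ=-Q\,dV_J\,V_J^+-(V_J^+)^\top dV_J^\top Q.\tag{A2}$$

So each factor is $O_L(1)$, and its differential has norm at most $O_L(n^{-1/2})\|dZ\|_F$. The four quantities are therefore $O_L(\gamma_I)$. By (F2), they differ from their means by $O_L(\gamma_In^{-1/2})$.

Let $X'$ be an independent copy of $\tilde X$. Stein's identity gives $\mathbb E\operatorname{tr}(\tilde X^\top F)=\mathbb E\operatorname{tr}(X'^\top dF)$, where $dF$ is the derivative in the direction $dX=X'$ with $V_J$ fixed. For fixed matrices $A,B$ of suitable sizes,

$$\mathbb E\operatorname{tr}(X'^\top AX'B)=\operatorname{tr}(A)\operatorname{tr}(\Omega B),\qquad\mathbb E\operatorname{tr}(X'^\top AX'^\top B)=\operatorname{tr}(\Omega A^\top B).$$

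Taking $F=QXS^j$ and using (A2), we obtain

$$\mathbb Et_1=\mathbb E\{(n-p_J-t_1)s_1-\operatorname{tr}(\Omega SX^\top QXS)\},$$

$$\mathbb Et_2=\mathbb E\{(n-p_J-t_1)s_2-t_2s_1-2\operatorname{tr}(\Omega SX^\top QXS^2)\}.$$

The two final traces are $O_L(\gamma_I)$ and $O_L(\gamma_I/n)$, respectively. Put $\alpha=1-\gamma_J-\mathbb Et_1/n$. By concentration and (F1), the following equalities hold up to $O(\gamma_In^{-1/2})$:

$$\alpha(1+\mathbb Es_1)=1-\gamma_J,\qquad(1+\mathbb Es_1)\,\mathbb Et_2=\alpha\,n\mathbb Es_2,$$

$$1+\mathbb Es_1=\frac{1-\omega}{1-\gamma_I},\qquad n\mathbb Es_2=\frac{\gamma_I-\omega}{(1-\gamma_I)^3}.$$

Since $1+\mathbb Es_1\ge1$, solving gives $\mathbb Et_2=\lambda_{IJ}(\gamma_I-\omega)+O(\gamma_In^{-1/2})$. The concentration of $t_2$ finishes the proof. ∎

For the next lemma, put $\mu=1/(2\|M\|^2)$ and $\nu=\frac12\delta^2\min_I\pi_I$. By Lemma A1, $\operatorname{Sym}M^{-1}\succeq\mu\,\mathrm{Id}$, $2\nu\le\delta$ and $\mu\nu<1$. When $\rho\le1/\delta$, both $\mu$ and $\nu$ are bounded below in terms of $\delta$.

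**Lemma A4.** *Under the conditions of Theorem 2, the following hold.*

*(i) Equation (2) has a unique solution with $\operatorname{Sym}N\succ0$. It satisfies $\operatorname{Sym}N\succeq\nu\,\mathrm{Id}$, $\|N\|\le1/\mu$ and $\|G\|\le1/\nu$.*

*(ii) Suppose $\operatorname{Sym}W_1\succeq a\,\mathrm{Id}$ and $\|W_1\|\le1/a$ for some $a>0$. Put $G_1=\{\Phi(W_1^{-1})+\Lambda\}^{-1}$ and $\Upsilon=W_1-M^{-1}-\Gamma(G_1)$. If $\|\Upsilon\|\le\mu$, then $\|W_1-N^{-1}\|\le C_{a,\delta}\|\Upsilon\|$.*

*(iii) The map $A\mapsto A-\mathcal T(A)$ is invertible on symmetric matrices, and its inverse has norm $O(1)$.*

*Proof.* Let $\mathsf v=\operatorname{diag}(v_I)\in\mathbb R^{P\times K}$ hold the features of one sample. Then $\Phi(A)=\mathbb E\,\mathsf vA\mathsf v^\top$ and $\Gamma(G)=n^{-1}\mathbb E\,\mathsf v^\top G\mathsf v$. Both maps preserve the semidefinite order and commute with transposition, and $\Phi(\mathrm{Id})=\mathrm{Id}$. For any invertible $A$,

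$$A(\operatorname{Sym}A^{-1})A^\top=A^\top(\operatorname{Sym}A^{-1})A=\operatorname{Sym}A.\tag{A3}$$

*Existence.* The set $\mathcal K=\{N:\operatorname{Sym}N\succeq\nu\,\mathrm{Id},\ \|N\|\le1/\mu\}$ is nonempty, compact and convex. For $N\in\mathcal K$, define $G$ as in (2), and put $W=M^{-1}+\Gamma(G)$ and $S_0=\nu\,\mathrm{Id}+\Lambda$. Since $\operatorname{Sym}G^{-1}\succeq S_0$, we have $\|G\|\le1/\nu$ and $G^\top S_0G\preceq\operatorname{Sym}G$.

The matrix $\Gamma(S_0^{-1})$ is diagonal, with entries at most $(1-\delta)/\nu$. Indeed, entry $I$ is at most $\gamma_I/\nu$ in case (a), and at most $1/(\pi_I\delta^2)\le1/(2\nu)$ in case (b). For $x\in\mathbb R^K$ and a unit vector $w$, Cauchy–Schwarz gives

$$\{w^\top\Gamma(G)x\}^2\le w^\top\Gamma(S_0^{-1})w\cdot x^\top\Gamma(G^\top S_0G)x\le\frac{1-\delta}\nu\,x^\top\Gamma(G)x.$$

Lemma A1 gives $\|M^{-1}x\|^2\le2x^\top M^{-1}x$. The triangle inequality and Cauchy–Schwarz then yield

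$$\|Wx\|^2\le\Big(2+\frac{1-\delta}\nu\Big)x^\top Wx\le\frac1\nu\,x^\top Wx.$$

Together with $\operatorname{Sym}W\succeq\mu\,\mathrm{Id}$, this says that $W^{-1}\in\mathcal K$. Brouwer's theorem gives a fixed point $N$ of the continuous map $N\mapsto W^{-1}$.

Write $W=N^{-1}$ and $S=\operatorname{Sym}W$. Then $\mu\,\mathrm{Id}\preceq S\preceq\nu^{-1}\mathrm{Id}$, so

$$\operatorname{Sym}\Gamma(G)=S-\operatorname{Sym}M^{-1}\preceq(1-\mu\nu)S.\tag{A4}$$

*Stability and uniqueness.* Put $N_1=W_1^{-1}$, $S_1=\operatorname{Sym}W_1$ and $\Delta=W_1-W$. Since $\|\Upsilon\|\le\mu$, we have $\operatorname{Sym}\Gamma(G_1)\preceq S_1$. Two resolvent identities give

$$\Delta-\Upsilon=\Gamma(G_1-G)=\Gamma\{G_1\Phi(N_1\Delta N)G\}.$$

Let $\mathsf v'$ be an independent copy of $\mathsf v$. For $w,x\in\mathbb R^K$, set

$$\phi_1=N_1^\top\mathsf v'^\top G_1^\top\mathsf vw,\qquad\phi=N\mathsf v'^\top G\mathsf vx.$$

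Then $w^\top(\Delta-\Upsilon)x=n^{-1}\mathbb E\,\phi_1^\top\Delta\phi$. By (A3), (A4) and $\Lambda\succeq0$,

$$n^{-1}\mathbb E\,\phi_1^\top S_1\phi_1=w^\top\Gamma\{G_1\Phi(\operatorname{Sym}N_1)G_1^\top\}w\le w^\top\Gamma(G_1)w\le w^\top S_1w,$$

$$n^{-1}\mathbb E\,\phi^\top S\phi=x^\top\Gamma\{G^\top\Phi(\operatorname{Sym}N)G\}x\le x^\top\Gamma(G)x\le(1-\mu\nu)\,x^\top Sx.$$

In the norm $|A|=\|S_1^{-1/2}AS^{-1/2}\|$, Cauchy–Schwarz therefore gives $|\Delta-\Upsilon|\le\sqrt{1-\mu\nu}\,|\Delta|$. This proves (ii). Taking $\Upsilon=0$ proves uniqueness in (i).

*Part (iii).* The map $\mathcal T$ preserves order. By (A3) and (A4), $\mathcal T(S)\preceq\operatorname{Sym}\Gamma(G)\preceq(1-\mu\nu)S$. So $\mathcal T$ contracts the norm $\|S^{-1/2}AS^{-1/2}\|$ on symmetric matrices by the factor $1-\mu\nu$, and its Neumann series converges. ∎

For functions $f(Z)\in\mathbb R^n$ and $g(Z)\in\mathbb R^\ell$, define

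$$\mathcal Df=n^{-1/2}\Big\{Z^\top f-\Big(\sum_i\partial_{ia}f_i\Big)_a\Big\},\qquad\mathcal D'g=n^{-1/2}\Big\{Zg-\Big(\sum_a\partial_{ia}g_a\Big)_i\Big\}.$$

**Lemma A5.** *Let $f,g$ take values in $\mathbb R^n$ and be square integrable together with their weak derivatives. Then $\mathbb E\mathcal Df=0$, and for every deterministic $A$,*

$$\Big|\mathbb E(\mathcal Df)^\top A\,\mathcal Dg-\frac{\operatorname{tr}A}n\,\mathbb Ef^\top g\Big|\le\frac{\|A\|}n\,\mathbb E\|\nabla f\|_F\|\nabla g\|_F.$$

*The same holds for $\mathcal D'$ and functions with values in $\mathbb R^\ell$.*

*Proof.* Apply (F3) to the fields $fe_a^\top$ and $ge_b^\top$, and sum against $A_{ab}/n$. The difference in the statement equals

$$\frac1n\,\mathbb E\sum_{i,j,a,b}\partial_{ia}g_j\,A_{ab}\,\partial_{jb}f_i.$$

Cauchy–Schwarz gives the bound. For $\mathcal D'$, apply the same argument to $Z^\top$. ∎

### A1.3 Proofs of Main Results

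**Proof of Proposition 1.** Lemma A1 gives the claims about $\pi$ and $M$. Let $H=(M_{IJ}V_I^\top V_J/n)_{I,J}+\Lambda$. Then $\frac{\pi_I}2\nabla_{\theta_I}\mathcal L_I=(H\theta)_I-\pi_IV_I^\top Y/n$, and

$$\theta^\top H\theta\ge\sum_I\Big(\frac1{2n}\|V_I\theta_I\|^2+\pi_I\theta_I^\top\Lambda_I\theta_I\Big).\tag{A5}$$

The right side is almost surely positive definite. Each $\mathcal L_I$ is convex in $\theta_I$, so the equilibrium is unique and has the stated form.

Put $e=\theta-\hat\theta$. A gradient step of size $s$ changes $\sum_I\pi_I\|e_I\|^2$ by $-4s\,e^\top He+O(s^2\|e\|^2)$, with a constant that depends on the data. This is a strict contraction for small $s$. ∎

**Proof of Theorem 1.** Write $\hat\theta_I=A_I(\rho)Y$, where $A_I(\rho)$ is $\mathcal F$-measurable. Let $\boldsymbol\varepsilon_I=Y-V_I\theta_I^*$, which is independent of $V_I$. We have

$$\mathrm{MSE}_I=c_{II}+\mathbb E(\|\hat\theta_I-\theta_I^*\|^2\mid V_I),\qquad V_a=\bar\sigma^2\,\mathbb E(\|A_I(\rho)\|_F^2\mid V_I).$$

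Lemma A2 expands $A_I(\rho)$ with a remainder bounded in terms of $V_I$ alone, so we may differentiate inside these expectations. Since $\mathbb E(V_I^+Y\mid V_I)=\theta_I^*$, it also shows that $B^2$ has derivative zero. With $S=(V_I^\top V_I)^{-1}$ and $A=V_IS^2V_I^\top$, at $\rho=0$ we get

$$\frac{dV_a}{d\rho}=-2\bar\sigma^2\sum_Jd_{I,J}\,\mathbb E\{\operatorname{tr}(AQ_J)\mid V_I\},\qquad\frac{d\,\mathrm{MSE}_I}{d\rho}=-2\sum_Jd_{I,J}\,\mathbb E(\boldsymbol\varepsilon_I^\top AQ_J\boldsymbol\varepsilon_J\mid V_I).\tag{A6}$$

Lemma A3 gives the formula for $V_a$.

For the total error, write $\boldsymbol\varepsilon_I=Zg$ with $g=u-U_I\theta_I^*$. Moving $Z$ in the direction $e_ig^\top$ leaves $V_I$ fixed, and gives $dV_J=e_ib_{JI}^\top$ and $d\boldsymbol\varepsilon_J=c_{IJ}e_i$. By (A2),

$$d(Q_J\boldsymbol\varepsilon_J)=(c_{IJ}-b_{JI}^\top V_J^+\boldsymbol\varepsilon_J)\,Q_Je_i-(V_J^+)^\top b_{JI}\,e_i^\top Q_J\boldsymbol\varepsilon_J.$$

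Apply Stein's identity given $V_I$ to each coordinate of $\boldsymbol\varepsilon_I$, and sum over $i$:

$$\mathbb E(\boldsymbol\varepsilon_I^\top AQ_J\boldsymbol\varepsilon_J\mid V_I)=\mathbb E\big\{\operatorname{tr}(AQ_J)(c_{IJ}-b_{JI}^\top V_J^+\boldsymbol\varepsilon_J)-\boldsymbol\varepsilon_J^\top Q_JA(V_J^+)^\top b_{JI}\,\big|\,V_I\big\}.\tag{A7}$$

Given $V_J$, the variable $b_{JI}^\top V_J^+\boldsymbol\varepsilon_J$ is centered Gaussian with variance at most $\|V_J^+\|^2$. It is thus $O_L(n^{-1/2})$. By Lemma A3, the first term in (A7) is $\lambda_{IJ}m_{IJ}c_{IJ}/n+O_L(p_In^{-3/2})$.

For the second term, write $V_I=V_J\Sigma_{JI}+\tilde X$ as before. The pair $(\tilde X,\boldsymbol\varepsilon_J)$ is independent of $V_J$. We estimate three factors.

- Given $V_J$, rotation invariance shows that $V_I^\top Q_J\boldsymbol\varepsilon_J=\tilde X^\top Q_J\boldsymbol\varepsilon_J$ is a sum of $n-p_J$ independent vectors with mean $b_{IJ}$. Their coordinates are products of two Gaussians of variance at most one. Rosenthal's inequality in each coordinate gives $V_I^\top Q_J\boldsymbol\varepsilon_J/n=(1-\gamma_J)b_{IJ}+O_L(\sqrt{\gamma_I})$.
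- By (F1), $n^2S^2=\mathrm{Id}+O_L(\sqrt{\gamma_I})$.
- We have $V_I^\top(V_J^+)^\top b_{JI}=\Sigma_{IJ}b_{JI}+\tilde X^\top(V_J^+)^\top b_{JI}$. Given $V_J$, the last vector is centered Gaussian in $\mathbb R^{p_I}$ with covariance at most $\|V_J^+\|^2\,\mathrm{Id}$. It is therefore $O_L(\sqrt{\gamma_I})$.

Multiplying these estimates gives

$$\boldsymbol\varepsilon_J^\top Q_JA(V_J^+)^\top b_{JI}=\frac{1-\gamma_J}n\,b_{IJ}^\top\Sigma_{IJ}b_{JI}+O_L(\sqrt{p_I}\,n^{-3/2}).$$

Since $\omega_{IJ}\le\gamma_I\le1-\delta$, replacing $1-\gamma_J$ by $\lambda_{IJ}$ costs $O(p_I/n^2)$. So (A7) equals $\lambda_{IJ}\kappa_{IJ}/n+O_L(p_In^{-3/2})$. Substituting into (A6) gives the total slope. The formula for $V_e$ follows by subtraction. ∎

**Proof of Corollary 1.** Put $t=\rho/(1+\rho)$, $\eta=\sqrt{\gamma_I+\gamma_J}\to0$ and $\Delta_I=\hat\theta_I-V_I^+Y$. All bounds below are uniform in $t\in[0,1)$. By (A1),

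$$\Delta_I=-tV_I^+(Y-V_J\hat\theta_J)=-t\,(V_I^+Q_JY-V_I^+V_J\Delta_J),$$

and likewise with $I$ and $J$ exchanged. Lemma A2 gives $\Delta_I,\Delta_J=O_L(t)$. Hence $\Delta_I=-tV_I^+Q_JY+O_L(t^2)$.

By (F1), the sample covariance of $(y,v_I,v_J)$ is within $O_L(\eta)$ of its mean. Therefore $V_I^+Q_JY=b_{IJ}+O_L(\eta)$, $V_I^+V_J=\Sigma_{IJ}+O_L(\eta)$ and $V_I^+\boldsymbol\varepsilon_I=O_L(\eta)$. Eliminating $\Delta_J$ gives

$$(\mathrm{Id}-t^2\Sigma_{IJ}\Sigma_{JI})\Delta_I=-t(b_{IJ}+t\Sigma_{IJ}b_{JI})+O_L(t\eta).$$

The matrix on the left has norm at most one, so $\mathbb E\|\Delta_I\|^2\ge\delta^2t^2/2$ for large $n$. Expanding $\|V_I^+\boldsymbol\varepsilon_I+\Delta_I\|^2$ yields

$$R_I(\rho)-R_I(0)=t\,a_n+\mathbb E\|\Delta_I\|^2+O(t^2\eta)\ge t\,a_n+\delta^2t^2/4,$$

where $a_n$ is the mean of the total slope in (A6). Since $\lambda_{IJ}\to1$ and $|\kappa_{IJ}|\le2p_I$, Theorem 1 gives $a_n=-2\kappa_{IJ}/n+o(p_I/n)$.

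If $\kappa_{IJ}\le-\delta p_I$, then $a_n>0$ for large $n$, which proves the last claim. In general, the difference is positive for $t>Cp_I/n$, where we may take $C\ge2/\delta^2$. For $t\le Cp_I/n$, it equals

$$-2\kappa_{IJ}t/n+t^2\|b_{IJ}\|^2+o(p_I^2/n^2).$$

Minimize this quadratic over $t\ge0$, and note that $\rho=t(1+o(1))$ in this range. ∎

**Proof of Theorem 2.** We add deterministic inputs to the equilibrium equations. One pair of integration by parts identities will then yield both (2) and (3).

*Step 1: an extended system.* Put $\mathbb Z=n^{-1/2}\mathrm{Id}_K\otimes Z$, $\mathbb U=\operatorname{diag}(U_I)$ and $\mathbb X=\mathbb Z\mathbb U$. A $K\times K$ matrix $A$ acts on stacked vectors as $A\otimes\mathrm{Id}$. Then $\Phi(A)=\mathbb U^\top A\mathbb U$ and $\hat G=(\mathbb X^\top M\mathbb X+\Lambda)^{-1}$. By (A5) and (F1), $\mathbb Z$ and $\hat G$ are $O_L(1)$. So are

$$\Pi=M-M\mathbb X\hat G\mathbb X^\top M,\quad F_0=\mathbb U\hat G\mathbb U^\top,\quad F_1=M\mathbb X\hat G\mathbb U^\top,\quad F_2=\mathbb U\hat G\mathbb X^\top M.$$

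For deterministic $\beta_0\in\mathbb R^{K\ell}$, $\xi\in\mathbb R^{Kn}$ and $h\in\mathbb R^P$ of norm at most $\sqrt K$, consider

$$\beta=\beta_0-\mathbb U\theta,\qquad\psi=M(\mathbb Z\beta+\xi),\qquad\Lambda\theta=\mathbb U^\top\mathbb Z^\top\psi+h.\tag{A8}$$

Its unique solution is

$$\theta=\hat G\{h+\mathbb X^\top M(\mathbb Z\beta_0+\xi)\},\qquad\psi=\Pi(\mathbb Z\beta_0+\xi)-M\mathbb X\hat Gh.$$

Thus $\theta,\beta,\psi=O_L(1)$. This and all later bounds are uniform in the inputs.

The trained cohort corresponds to $\beta_0=\mathbf 1\otimes u$, $\xi=0$ and $h=0$. In that case $\theta=\hat\theta$ and $\hat{\mathcal E}_{IJ}=\beta_I^\top\beta_J$.

*Step 2: derivatives and concentration.* The differentials solve (A8) with inputs $(0,\ d\mathbb Z\,\beta,\ \mathbb U^\top d\mathbb Z^\top\psi)$. Hence

$$d\psi=\Pi\,d\mathbb Z\,\beta-F_1\,d\mathbb Z^\top\psi,\qquad d\beta=-F_0\,d\mathbb Z^\top\psi-F_2\,d\mathbb Z\,\beta.\tag{A9}$$

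Since $\|d\mathbb Z\|_F=\sqrt{K/n}\,\|dZ\|_F$, both Jacobians have operator norm $O_L(n^{-1/2})$. Their ranks are $O(n)$, so

$$\|\nabla\psi\|_F+\|\nabla\beta\|_F=O_L(1).\tag{A10}$$

Taking only $\xi$ nonzero in (A9), and then only $h$ nonzero, gives

$$d\Pi=-\Pi\,d\mathbb Z\,F_2-F_1\,d\mathbb Z^\top\Pi,\qquad dF_0=-F_0\,d\mathbb Z^\top F_1-F_2\,d\mathbb Z\,F_0.$$

Define $\hat N_{IJ}=\operatorname{tr}(\Pi_{IJ})/n$ and $\hat\Gamma_{IJ}=\operatorname{tr}(F_{0,IJ})/n$, so that $\hat\Gamma=\Gamma(\hat G)$. A square block of size $O(n)$ satisfies $|\operatorname{tr}A|\le C\sqrt n\,\|A\|_F$. The entries of $\hat N$ and $\hat\Gamma$ therefore have gradients of Frobenius norm $O_L(1/n)$. By (F2),

$$\hat N-\mathbb E\hat N=O_L(1/n),\qquad\hat\Gamma-\mathbb E\hat\Gamma=O_L(1/n).\tag{A11}$$

*Step 3: two identities.* Taking $dZ=e_ie_a^\top$ in (A9) gives

$$\sqrt n\,\partial_{ia}\psi_{I,i}=\sum_J\{(\Pi_{IJ})_{ii}\,\beta_{J,a}-(F_{1,IJ})_{ia}\,\psi_{J,i}\},$$

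$$\sqrt n\,\partial_{ia}\beta_{I,a}=-\sum_J\{(F_{0,IJ})_{aa}\,\psi_{J,i}+(F_{2,IJ})_{ai}\,\beta_{J,a}\}.$$

Summing over $i$ and over $a$, respectively, we obtain

$$\mathcal D\psi_I=(\mathbb Z^\top\psi-\hat N\beta)_I+\frac1n\sum_JF_{1,IJ}^\top\psi_J,\qquad\mathcal D'\beta_I=(\mathbb Z\beta+\hat\Gamma\psi)_I+\frac1n\sum_JF_{2,IJ}^\top\beta_J.$$

The final term of each identity is $O_L(1/n)$. The stacked vectors $\mathcal D\psi$ and $\mathcal D'\beta$ are $O_L(1)$, and have mean zero by Lemma A5. Put $N_0=\mathbb E\hat N$ and $W_1=M^{-1}+\mathbb E\hat\Gamma$. Substituting into (A8) and using (A11) gives

$$\{\Phi(N_0)+\Lambda\}\theta=h+\mathbb U^\top N_0\beta_0+\mathbb U^\top\mathcal D\psi+O_L(1/n),\tag{A12}$$

$$W_1\psi=\xi+\mathcal D'\beta+O_L(1/n).\tag{A13}$$

*Step 4: the fixed point.* Take expectations in (A13) with only $\xi$ nonzero. Uniformity in $\xi$ gives $W_1\mathbb E\Pi=\mathrm{Id}+O(1/n)$ in operator norm. Taking normalized block traces gives $W_1N_0=\mathrm{Id}+O(1/n)$.

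By (A3) and (A5), $\operatorname{Sym}\hat G\succeq0$. Hence $\operatorname{Sym}W_1\succeq\mu\,\mathrm{Id}$, and also $\|W_1\|=O(1)$. It follows that $N_0=W_1^{-1}+O(1/n)$. By (A3), $\operatorname{Sym}W_1^{-1}$ is bounded below, so $G_1=\{\Phi(W_1^{-1})+\Lambda\}^{-1}$ is $O(1)$.

Replace $N_0$ by $W_1^{-1}$ in (A12), and take expectations with only $h$ nonzero. This gives $\mathbb E\hat G=G_1+O(1/n)$. The map $\Gamma$ has norm $O(1)$, so

$$W_1=M^{-1}+\Gamma(G_1)+O(1/n).$$

Lemma A4 provides the unique solution $N$ of (2), and shows that $W_1=N^{-1}+O(1/n)$. Consequently $N_0=N+O(1/n)$.

*Step 5: the error matrix.* Return to the trained cohort, and put $\zeta=\mathbb U^\top\mathcal D\psi$. Since $G\mathbb U^\top N\beta_0=\bar\theta$, equations (A12) and (A13) become

$$\hat\theta=\bar\theta+G\zeta+O_L(1/n),\qquad\psi=N\mathcal D'\beta+O_L(1/n).$$

Let $\Psi_{IJ}=\mathbb E\psi_I^\top\psi_J$. Lemma A5 for $\mathcal D'$ with $A=\mathrm{Id}_n$, together with (A10), gives

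$$\Psi=N(\mathbb E\hat{\mathcal E})N^\top+O(1/n).\tag{A14}$$

For a deterministic $A\in\mathbb R^{P\times P}$, apply Lemma A5 for $\mathcal D$ to each block $U_IA_{IJ}U_J^\top$. This gives

$$\mathbb E\,\zeta^\top A\zeta=n^{-1}\operatorname{tr}\{A\Phi(\Psi)\}+O(\|A\|/n).$$

Because $\mathbb E\zeta=0$, it follows that

$$\mathbb E\hat{\mathcal E}_{IJ}=\mathcal B_{IJ}+\mathbb E\,(G\zeta)_I^\top\Sigma_{IJ}(G\zeta)_J+O(1/n)=\mathcal B_{IJ}+\Gamma\{G\Phi(\Psi)G^\top\}_{IJ}+O(1/n).$$

By (A14), $\mathbb E\hat{\mathcal E}$ solves (3) up to $O(1/n)$. Lemma A4(iii) shows that (3) has a unique symmetric solution and that $\mathbb E\hat{\mathcal E}=\mathcal E+O(1/n)$.

By (A9) and (F2), the variables $\beta_I^\top\beta_J$ and $\psi_I^\top\psi_J$ are within $O_L(n^{-1/2})$ of their means. This proves $\hat{\mathcal E}=\mathcal E+O_L(n^{-1/2})$.

Finally, $(\psi_I^\top\psi_J)_{I,J}=M\hat RM^\top$ and $\hat N=M(\mathrm{Id}-\hat DM)$. Since $\hat N=N+O_L(1/n)$ and $\|N^{-1}\|\le1/\nu$, the matrix $\hat N$ is invertible with probability tending to one. The left side of (4) equals $\hat N^{-1}(\psi_I^\top\psi_J)_{I,J}\hat N^{-\top}$, so (4) follows from (A14) and the concentration just proved. ∎

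**Proof of Corollary 2.** After whitening, $\theta_I^*=r_I$ and $\Sigma_{IJ}=r_Ir_J$. Therefore

$$b_{IJ}=r_I(1-r_J^2),\qquad c_{IJ}=(1-r_I^2)(1-r_J^2),\qquad m_{IJ}=1-r_I^2r_J^2.$$

This gives $\kappa_{IJ}=\kappa_{JI}=c_{IJ}(1-2r_I^2r_J^2)$, and Theorem 1 yields the slope. The numbers $b_{IJ}$ and $\Sigma_{IJ}b_{JI}$ are nonzero and have the same sign. Corollary 1 thus applies to both students once $\delta$ is small enough. ∎

**Proof of Corollary 3.** Let $A=(\mathbf 1\mathbf 1^\top-\mathrm{Id})/k$, so that $M=\mathrm{Id}+\rho(\mathrm{Id}-A)$. Put $\alpha=(1-\tau)^{-1}-\gamma>0$ and $N_\infty=\alpha(\mathrm{Id}-\tau A)\succ0$.

The matrix $\Phi(N_\infty)$ equals $\alpha(\mathrm{Id}-\tau qA)$ on the $K$ informative coordinates, and $\alpha\,\mathrm{Id}$ on the others. Hence $\Gamma\{\Phi(N_\infty)^{-1}\}\to(\gamma/\alpha)\mathrm{Id}$. On the eigenspaces $\operatorname{span}(\mathbf 1)$ and $\mathbf 1^\perp$, the limit of (2) reads

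$$\frac1{1-\tau}-\gamma=\alpha,\qquad\frac1{1+\tau/k}-\gamma=\frac\alpha{1+\rho(1+1/k)}.$$

The first equation is the definition of $\alpha$, and the second rearranges to (5). Lemma A4(ii) gives $N\to N_\infty$.

It follows that $\bar\theta_I=(\vartheta+o(1))e_1$. So $\mathcal B_{IJ}\to B_\tau$ for $I\ne J$, and $\mathcal B_{II}\to B_\tau+(1-q)\vartheta^2$. By Lemma A4, the matrix $\mathcal E$ is bounded and invariant under permutations of the students. The informative coordinates contribute $O(1/n)$ to $\mathcal T(\mathcal E)$. Thus $\mathcal T(\mathcal E)$ equals, up to $o(1)$, the diagonal part of $\gamma(\mathrm{Id}-\tau A)\mathcal E(\mathrm{Id}-\tau A)$.

Equation (3) now gives $\mathcal E_{IJ}\to B_\tau$ for $I\ne J$, and

$$\mathcal E_{II}-B_\tau=(1-q)\vartheta^2+\gamma\{(1+\tau^2/k)(\mathcal E_{II}-B_\tau)+(1-\tau)^2B_\tau\}+o(1).$$

Since $1-\gamma-\gamma\tau^2/k>0$, solving and applying Theorem 2 proves (6). The simple average has limiting error $\lim\mathbf 1^\top\mathcal E\mathbf 1/K^2$, which is the stated expression.

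For (a), put $\Delta=r-\vartheta=\tau r(1-q)/(1-\tau q)$. Then (6) equals

$$\frac{1-r^2+\Delta^2-\gamma(2-\tau+\tau/k)\,\tau B_\tau}{1-\gamma-\gamma\tau^2/k},\qquad\text{where}\quad\tau B_\tau=\tau c+(2-\tau q)\Delta^2.$$

Its derivative in $\tau$ at zero is $-2\gamma c/(1-\gamma)$, which is negative if $c>0$. If $c\le0$ and $\gamma\le1/4$, the numerator is at least $1-r^2+(1-4\gamma)\Delta^2\ge1-r^2$. For $\tau>0$ the denominator is smaller than $1-\gamma$, so the error exceeds its value $(1-r^2)/(1-\gamma)$ at zero.

For (b), we have $\vartheta=r$ and $B_\tau=1-r^2$. The excess error is

$$(1-r^2)\,\frac{\gamma(1-\tau)^2}{1-\gamma-\gamma\tau^2/k}.$$

If $\gamma\le1-1/K$, then $\tau_{\max}=1$ and the denominator is at least $\gamma(1-\tau^2)/k$. The excess therefore tends to zero. Otherwise $\tau_{\max}=k(1-\gamma)/\gamma<1$, and the denominator tends to $(1-\gamma)(1-\tau_{\max})$. The claim follows from $\gamma(1-\tau_{\max})=1-K(1-\gamma)$. ∎
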